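# Semi-Verified PAC Learning from Pairwise Comparisons with Tsybakov Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We study PAC learning of linear threshold functions from a crowd in which most workers are adversarial and the others have *Tsybakov noise*, so that on some questions they are barely better than a coin. Efficient algorithms for this noise model have required distributional assumptions, even with no adversary present. We show that pairwise comparisons remove this requirement. For every Tsybakov exponent and every distribution on $B$-bit points in $d$ dimensions, a linear ranking can be learned to error $\epsilon$ in time $\mathrm{poly}(d,B,1/\epsilon)$ from one noisy comparison per random pair. The main step is a test for ranking errors whose resolution stays essentially fixed as the noise rate approaches $1/2$. As a consequence, halfspaces can be learned from a crowd with any positive fraction of such workers, using fewer than $2/\alpha$ verified labels, where $\alpha$ is the honest fraction of labelers. No drawn instance is used in more than one crowd question.

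## 1 Introduction

Noise makes halfspaces hard to learn. Suppose each label is flipped with an instance-dependent probability of at most $\eta<1/2$, which is the Massart model. Error $\eta+\epsilon$ can then be reached efficiently under any distribution [DGT19], but statistical query and cryptographic lower bounds indicate that the target cannot be recovered to small error [DK22, DKMR22]. The Tsybakov model [Tsy04] is harder still, because it lets the flipping probability approach $1/2$. For that model, polynomial-time algorithms are known under log-concave and similarly well-behaved distributions [DKK+21].

Crowdsourcing offers a way around these barriers. Awasthi et al. [ABHM17] clean the labels by repeated questioning and then call a noise-free learner. Zeng and Shen [ZS23] carry this out when only an $\alpha$ fraction of the labelers and a $\beta$ fraction of the comparers are honest. They use a constant number of queries to a trusted oracle, and they require honest noise rates below $\min(\alpha,\beta)/16$ on every question.

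This approach needs the honest workers to be reliable everywhere, and it needs repetition to produce fresh evidence. Some questions, however, are hard for everyone. We therefore ask:

> Can we learn efficiently, under any distribution, when most workers are adversarial, the honest ones may be arbitrarily close to guessing, and no question is repeated?

### 1.1 Warmup: reduction to Massart noise

Let $\mathcal X=\{x\in\mathbb Z^d:\|x\|_\infty\le 2^B\}$ with $B\ge1$, and let $D$ be any distribution on $\mathcal X$. The target score is $f^*(x)=w^*\cdot x-\theta^*$. The target classifier is $h^*=\mathrm{sign}(f^*)$, with $\mathrm{sign}(0)=1$. Polynomial threshold functions are covered by taking monomials as features. We measure classification and ranking error by

$$\mathrm{err}_D(h)=\Pr_{x\sim D}[h(x)\ne h^*(x)],\qquad \mathrm{rerr}_D(w)=\Pr_{x,x'\sim D}\big[f^*(x)>f^*(x'),\ w\cdot x\le w\cdot x'\big].$$

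A *random comparison* is a triple $(x,x',Z)$. Here $x,x'$ are independent draws from $D$, and $Z\in\{-1,1\}$ is a worker's answer, whose law depends only on $(x,x')$. Different triples are independent. If $f^*(x)\neq f^*(x')$, the *margin* of the pair is

$$\lambda(x,x')=\mathbb E\big[Z\cdot\mathrm{sign}(f^*(x)-f^*(x'))\mid x,x'\big].$$

It equals one minus twice the error probability. On tied pairs the law of $Z$ is arbitrary. An untied pair is *$\gamma$-weak* if its margin is less than $\gamma$, and $\rho(\gamma)$ denotes the probability of drawing a $\gamma$-weak pair.

**Assumption 1 (Tsybakov comparisons).** All margins are nonnegative, and there are $A\ge1$ and $\kappa\in(0,1]$ such that $\rho(\gamma)\le A\gamma^\kappa$ for every $\gamma>0$.

Exponents above $1$ are covered by $\kappa=1$, and so is Massart noise, with $A=1/(1-2\eta)$. Weak pairs may lie anywhere and need not be near ties.

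Two reductions suggest themselves. The first treats $Z$ as a label of $x-x'$ and runs a halfspace learner, which meets the lower bounds above. The second picks a small $\gamma$ and pretends that all margins are at least $\gamma$. A learner for margin $\gamma$ needs $\Omega(\gamma^{-2})$ samples, of which an $A\gamma^\kappa$ fraction may violate its assumption. Decreasing $\gamma$ only increases the number of violations. So even an ideal Massart learner would not directly solve our problem. We need an algorithm that tolerates a fraction of weak pairs much larger than $\gamma$.

### 1.2 Main results

**Theorem 1 (Theorem 9 and Corollary 10, informal).** *Suppose that all margins are nonnegative and that $\rho(\gamma)\le 1/\mathrm{poly}(d,B,1/\epsilon,\log(1/\gamma))$. Then a vector $w$ with $\mathrm{rerr}_D(w)\le\epsilon$ can be found from random comparisons in time $\mathrm{poly}(d,B,1/\epsilon,1/\gamma)$. Under Assumption 1, the running time is $(AdB/(\epsilon\kappa))^{O(1/\kappa)}$.*

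**Remark 2.** Among conditions of the form $\rho\le\Phi$, with $\Phi$ nondecreasing and at most $1$, Assumption 1 is the weakest that permits polynomial *sample* complexity. To see this, put masses $q=\Phi(\gamma)/2$ and $1-q$ on two points, and give the untied pairs margin $\gamma$. Ranking error below $q/2$ reveals the order of the points, which takes $\Omega(\gamma^{-2})$ answers. A sample bound polynomial in $1/\epsilon$ therefore forces $\Phi(\gamma)\le A\gamma^\kappa$ for some $A,\kappa>0$. Thus every such condition that permits polynomially many samples also permits polynomial time.

We now turn to the semi-verified model [CSV17, ZS23]. There is a pool of labelers, a pool of comparers, and a trusted oracle that returns $h^*(x)$. The margin of a labeler who answers $y$ is $\lambda(x)=\mathbb E[y\,h^*(x)\mid x]$.

**Assumption 2.** A random comparer is honest with probability at least $\beta$, and then satisfies Assumption 1. A random labeler is honest with probability at least $\alpha$, and then satisfies $\lambda(x)\geq0$ and $\Pr_{x\sim D}[\lambda(x)<\gamma]\le A\gamma^\kappa$ for all $\gamma>0$. Given freshly drawn instances, an honest answer is independent of the past. All other workers may collude and answer adaptively.

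**Theorem 3 (Theorem 11, informal).** *Under Assumption 2, for every fixed $\kappa$ and all $\alpha,\beta>0$, halfspaces are properly PAC learnable under every $D$ in polynomial time. The learner uses fewer than $2/\alpha$ verified labels and no verified comparisons. Its number of crowd labels is independent of $d$ and $B$.*

**Remark 4.** Compared with [ZS23], we need no relation between the noise and $\alpha,\beta$, and no uniform gap between the noise rate and $1/2$. Since each drawn instance enters at most one crowd question, it does not matter how answers to repeated or overlapping questions would be correlated. In exchange, we use the linearity of $f^*$, whereas [ZS23] handles any class with a realizable learner. Our overhead and worker load are polynomial rather than constant.

The inverse-polynomial bound on $\rho(\gamma)$ in Theorem 1 is likely necessary.

**Theorem 5.** *Fix $c\in(0,1)$ and $\eta<1/2$. Suppose that a $\mathrm{poly}(d,B,1/\epsilon)$-time algorithm achieves $\mathrm{err}_D\le\epsilon$ with probability $9/10$, given Massart labels of rate $\eta$ and random comparisons with nonnegative margins and $\rho(1-2\eta)\le d^{\,c-1}$. Then $\mathrm{err}_D\le\epsilon$ is achievable in polynomial time, with probability $4/5$, from Massart labels alone. The same holds with $B^{\,c-1}$ in place of $d^{\,c-1}$.*

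The lower bounds of [DK22, DKMR22], which are stated for real-valued features, are evidence against this conclusion. Theorem 5 is proved in Appendix A.

### 1.3 Overview of techniques

**From local tests to a global ranking.** Given a candidate $w$, we cut $D$ into $K$ slabs of nearly equal mass along $w$. Draw $x$ from one slab and $x'$ from the slab below, and let $\Delta=f^*(x)-f^*(x')$. Suppose that $\mathbb E\Delta\ge\mathbb E|\Delta|/H$ for all adjacent slabs. Then the mean scores of the slabs increase, and the spread within a slab is at most $2H$ times the gap to a neighboring mean. A telescoping sum bounds the ranking error by $\mathrm{poly}(d,B)\cdot H/K$.

Pairs from two adjacent slabs have probability about $1/K^2$. To keep weak pairs from dominating them, we must avoid any factor $1/\gamma$ in $H$.

**Bending the score.** Rescale $\Delta$ to a variable $u\in[-1,1]$. The function $u-u^2$ has the sign of $u$ wherever it is nonzero, so the answers are consistent with it too. We partition the pairs into cells in which the answer is nearly uncorrelated with every quadratic function. In a cell where the mean answer is positive, this forces $\mathbb E[u-u^2]\gtrsim0$, that is, $\mathbb Eu\gtrsim\mathbb Eu^2$. The size of the margin has cancelled. It determines how many samples we need, but the strength of the inequality does not depend on it. Cells with mean answer near zero contribute little, and cells with negative mean answer are evidence against $w$.

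**Cuts that survive weak pairs.** We turn such evidence into a hyperplane separating $w$ from $w^*$. A small cell may consist almost entirely of weak pairs, so its sample average can point the wrong way. We therefore mix in a small weight from a much larger region where most pairs are not weak. This is enough to make the cut valid, and $w$ still violates it.

### 1.4 Additional notations and definitions

As in [ZS23], $m_L$, $m_C$ and $m_V$ count crowd labels, crowd comparisons and verified queries. The norm $\|\cdot\|$ is Euclidean. For $\epsilon,\gamma,\delta\in(0,1/2)$, put

$$s=\Big\lceil\frac{dB}{\epsilon}\log_2\frac1{\gamma\delta}\Big\rceil. \tag{1.1}$$

In the analysis we raise $s$ to a large absolute constant if necessary. Since $s\ge4$, this changes only constant exponents. *With high probability* (w.h.p.) means with probability at least $1-(s/\gamma)^{O(1)}2^{-s^2}$.

The ranking problem depends only on the signs, including zero, of $w^*\cdot(x-x')$ for $x,x'\in\mathcal X$. By Cramer's rule, an integer vector with $O(d(B+\log d))$-bit entries has the same signs. When discussing ranking we take $w^*$ to be this vector. Then $t(x)=w^*\cdot x$ is an integer, and $|t|\le W$ on $\mathcal X$ for a known $W\ge1$ with $\log W\le s^{O(1)}$.

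## 2 Related Works

Crowdsourced PAC learning with perfect honest workers was studied in [ABHM17], and comparisons were added in [ZS22]. The closest crowd model to ours is that of [ZS23]. The works [SVC16, MV18] recover the values of a finite set of items despite an adversarial majority. All of these algorithms rely on several workers annotating the same item.

Kane et al. [KLMZ17] showed that bounded bit complexity makes noiseless comparisons very informative. Hopkins et al. [HKLM20] extended their approach to noise by approximately sorting a sample, so each instance is compared many times. Their Tsybakov-type results bound the margin above and below by functions of the score gap, and they also need geometric or distributional conditions. Xu et al. [XZS+17] give efficient comparison-based halfspace learners for log-concave distributions. Closest to Theorem 1, Ge, Juba and Vorobeychik [GJV24] learn linear utilities from passive comparisons with Tsybakov noise by applying [DKK+21]. They assume a well-behaved distribution on pairs. We assume only that the two instances are independent draws from the same distribution on $\mathcal X$.

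Several of our tools are borrowed. Outlier removal is due to [BFKV96, DV04]. Refuting a candidate through a nonnegative reweighting is the approach of [CKMY20, DKK+21], and [CKMY20] combines it with cutting planes and rescaling by the candidate's value. Our partition comes from the multicalibration algorithm of [HKRR18], and the use of small covariance within its cells follows [GKR+22]. Verifying a point of disagreement follows [ABHM17]. Our contribution is the quadratic test on adjacent slabs and its analysis in the presence of weak pairs.

## 3 Main Algorithms and Guarantees

We use three standard tools, stated and proved in Appendix D.

- **Outlier removal (Lemma 12)** discards a $\nu$ fraction of a distribution. On the remainder, every linear function is bounded by $\Gamma(\nu)\le(s/\nu)^{O(1)}$ times its mean absolute value. It also supplies a normalizing matrix $T$.
- **Calibration (Lemma 13)** finds a predictor whose residual is nearly uncorrelated with given features on each of its level sets.
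- **The cutting-plane routine (Lemma 14)** proposes integer vectors $w$. A *cut* is an integer vector $g$ with $\|g\|_\infty\le2^{s^2}$ and $w\cdot g<0\le w^*\cdot g$. The routine can receive at most $s^{O(1)}$ cuts. Its proposals are *faithful*: for $x,x'\in\mathcal X$, if $w\cdot x=w\cdot x'$ then $t(x)=t(x')$.

Let $J\le s^{O(1)}$ be such that $|w\cdot(x-x')|<2^J$ for all proposals $w$ and all $x,x'\in\mathcal X$. Set

$$\Gamma_1=6\Gamma(\epsilon/4),\qquad \phi=\Gamma_1^{-2},\qquad \Gamma_2=\Gamma(\phi/32),\qquad K=\Big\lceil\frac{70\,\Gamma_1\ln(1+2W)}{\epsilon}\Big\rceil,$$

$$\sigma=\frac{\gamma\phi}{56},\qquad R=\lceil5/\sigma\rceil,\qquad n=\big\lceil8(R+1)^2\Gamma_2^2s^2/\gamma^2\big\rceil.$$

The quantities $\Gamma_1,1/\phi,\Gamma_2,K$ are all at most $s^{O(1)}$. Hence, for a large enough absolute constant $C$, the condition $\rho(\gamma)\le s^{-C}$ implies

$$\rho(\gamma)\le\frac{\phi}{8192\,K^2J\,\Gamma_2}. \tag{3.1}$$

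### 3.1 Learning the ranking: Algorithm 1

Every step below uses fresh samples. Conditional distributions are sampled by rejection, without looking at the answer $Z$.

**Algorithm 1 (Rank).**

1. Obtain a proposal $w$ from the cutting-plane routine.
2. Give each drawn instance the key $(w\cdot x,r)$, where $r$ is uniform in $\{1,\dots,8K\}$. Order keys lexicographically. Split them into $K$ consecutive *slabs* at the empirical $j/K$-quantiles of $O(K^2s^2)$ keys.
3. In each slab $j$, apply outlier removal with $\nu=\epsilon/4$ to the law of $(x,1)$. Let $T_j$ be the resulting matrix, and let $D_j$ be the law of $x$ given that it lies in slab $j$ and survives.
4. For $j=1,\dots,K-1$, run Test$(w,j)$. If it returns a vector $g$, pass $g$ to the cutting-plane routine and go to Step 1.
5. Return $w$.

Write $\mu_j=\mathbb E_{x\sim D_j}\,t(x)$. We call an index $j$ *ordered* if

$$\mathbb E_{x\sim D_{j+1},\,x'\sim D_j}\,|t(x)-t(x')|\le2\Gamma_1(\mu_{j+1}-\mu_j). \tag{3.2}$$

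Call Steps 2 and 3 *successful* if every slab has mass in $[1/(2K),2/K]$ and every outlier removal meets its guarantee.

**Lemma 6.** *Steps 2 and 3 are successful w.h.p. If they are successful, $w$ is faithful, and every $j<K$ is ordered, then $\mathrm{rerr}_D(w)\le\epsilon$.*

#### 3.1.1 Test

Fix $j$. Let $Q=D_{j+1}\times D_j$, $z=x-x'$, and $\Delta=w^*\cdot z$. Under $Q$ we always have $w\cdot z\ge0$.

**Algorithm 2 (Test).**

1. For $0\le b<J$, let *level $b$* consist of the pairs with $2^b\le w\cdot z<2^{b+1}$. Estimate the $Q$-mass of each level to within $\phi/(128J)$. Discard the levels whose estimate is below $\phi/(64J)$.
2. In each remaining level, apply outlier removal with $\nu=\phi/32$ to the law of $z$. Let $P_b$ be the set of surviving pairs, and let $Q_b$ be $Q$ conditioned on $P_b$.
3. Define
$$Y=Z\cdot\mathbf 1\big[(x,x')\in\textstyle\bigcup_bP_b\big],\qquad \xi=\tfrac12\big(T_{j+1}(x,1),\,T_j(x',1)\big),\qquad \zeta=\tfrac12(1,\xi,\xi\otimes\xi).$$
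Calibrate a predictor $p$ for $(\zeta,Y)$ under $Q$ with accuracy $\sigma^2$. Let $N$ be the set of pairs with $p<0$.
4. For each remaining level $b$, draw $n$ comparisons from $Q_b$ and form
$$g_b=\sum_{i=1}^n\omega_iZ_iz_i,\qquad \omega_i=1+\Big\lfloor\frac{R\,2^b\,\mathbf 1_N(x_i,x_i')}{w\cdot z_i}\Big\rfloor.$$
5. Return any $g_b$ with $w\cdot g_b<0$. If there is none, return "pass".

In the next two lemmas, assume that all margins are nonnegative, (3.1) holds, $w$ is faithful, and Steps 2 and 3 of Algorithm 1 were successful.

**Lemma 7.** *W.h.p., if $\mathbb E_Q[Y\mathbf 1_N]\ge-\sigma$, then $j$ is ordered.*

**Lemma 8.** *W.h.p., any vector returned by Algorithm 2 is a cut, and a vector is returned whenever $\mathbb E_Q[Y\mathbf 1_N]<-\sigma$.*

Each round therefore either makes progress or certifies $w$. This gives our main theorem, whose proof is in Appendix B.

**Theorem 9.** *There is an absolute constant $C$ with the following property. Let $\epsilon,\gamma,\delta\in(0,1/2)$, and let $s$ be as in (1.1). Suppose that all margins are nonnegative and $\rho(\gamma)\le s^{-C}$. Then, for every $D$, Algorithm 1 uses $(s/\gamma)^{O(1)}$ random comparisons and time. With probability at least $1-\delta$, it returns an integer vector $w$ with $\mathrm{rerr}_D(w)\le\epsilon$.*

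**Corollary 10.** *Under Assumption 1, the same guarantee is achieved with $\big(AdB\log_2(1/\delta)/(\epsilon\kappa)\big)^{O(1/\kappa)}$ random comparisons and time.*

### 3.2 Learning from an adversarial majority: Algorithm 3

One honest comparer reduces classification to choosing a threshold along one of a few directions. Each honest labeler can make that choice alone, and the trusted oracle settles the remaining disagreements. Set

$$k_C=\Big\lceil\frac1\beta\ln\frac8\delta\Big\rceil,\qquad k_L=\Big\lceil\frac8\alpha\ln\frac8\delta\Big\rceil,\qquad n_0=\Big\lceil\frac1\epsilon\ln\frac{8k_L}\delta\Big\rceil,$$

$$\epsilon_0=\frac{\delta}{8k_Ln_0},\qquad \gamma_0=\Big(\frac{\epsilon_0}{2A}\Big)^{1/\kappa},\qquad \epsilon_1=\frac{\gamma_0\epsilon_0}{8}.$$

**Algorithm 3 (Semi-verified learning).**

- **Phase 1.** Draw $k_C$ comparers. For each, run Algorithm 1 as in Corollary 10, with error $\epsilon_1^2$ and failure probability $\delta/8$. A run that exceeds its time bound or cannot continue returns $0$. Let $\mathcal H_0$ consist of all classifiers $\mathrm{sign}(w\cdot x-\theta)$ with $w$ among the outputs.
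- **Phase 2.** Draw $k_L$ labelers. Have each label $O(\epsilon_1^{-2}\log(k_Ck_L/\delta))$ fresh instances. For each labeler, choose a member of $\mathcal H_0$ with the fewest disagreements with that labeler.
- **Phase 3.** Draw a fresh unlabeled sample $S$ of size $n_0$. Keep each labeling of $S$ that is produced by at least $\alpha k_L/2$ of the $k_L$ chosen classifiers. While two labelings remain, verify a point on which they differ and delete the labelings that are wrong there. Return a chosen classifier that produces the surviving labeling.

**Theorem 11.** *Suppose that Assumption 2 holds, and let $\epsilon,\delta\in(0,1/2)$. With probability at least $1-\delta$, Algorithm 3 returns a halfspace $h$ with $\mathrm{err}_D(h)\le\epsilon$. Its running time and $m_C$ are at most $\mathrm{poly}(1/\beta)\cdot(AdB/(\alpha\epsilon\delta))^{O(1/\kappa^2)}$. Moreover,*

$$m_L\le\big(A/(\alpha\epsilon\delta)\big)^{O(1/\kappa)}\log(2/\beta),\qquad m_V<2/\alpha.$$

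The proof is in Appendix C.

## 4 Conclusion

We showed that random pairwise comparisons make Tsybakov noise tractable for linear threshold functions under every distribution on $\mathcal X$. A number of verified labels depending only on $\alpha$ then handles an adversarial majority. We have not optimized the exponents, which are large. It remains open whether an efficient algorithm can attain the optimal statistical rate, and whether an adversarial majority can be tolerated with constant worker load when no instance is reused.

## Appendix A. Omitted Proof of Theorem 5

Consider a Massart instance with labels only. Since $\mathcal X$ is finite, we may choose $f^*$ with integer coefficients and $1\le|f^*|\le V$ on $\mathcal X$, for a known integer $V$ with $\log V=\mathrm{poly}(d,B)$.

For $i\in\{1,\dots,M\}$, let $\psi_i(x)\in\mathbb Z^{M(d+1)}$ contain $(x,1)$ in its $i$-th block and zeros elsewhere. There is a linear function $F$ with $F(\psi_i(x))=(2V)^if^*(x)$. We simulate the target $F$ under the law of $\psi_i(x)$, with $i$ uniform and $x\sim D$.

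A noisy example $(x,y)$ supplies the labeled example $(\psi_i(x),y)$. Two noisy examples $(x,y)$ and $(x',y')$ supply a comparison of $\psi_i(x)$ with $\psi_{i'}(x')$. We answer $y$ if $i>i'$, answer $-y'$ if $i<i'$, and toss a fair coin if $i=i'$.

When $i\ne i'$, the point with the larger index has the larger value of $|F|$. Its true label therefore determines the comparison, and the margin is at least $1-2\eta$. Hence all margins are nonnegative and $\rho(1-2\eta)\le1/M$. For $M=\lceil(d+1)^{1/c}\rceil$, this is at most $(M(d+1))^{c-1}$.

Run the assumed learner with error $\epsilon/10$ to obtain $h$, and return $h\circ\psi_i$ for a uniform $i$. If the learner succeeds, Markov's inequality gives error at most $\epsilon$ with probability at least $9/10$.

For the second statement, use $\psi_i(x)=(2V)^i(x,1)$ instead. The new bit complexity is at most $MB_1$, where $B_1=B+\lceil\log_2(2V)\rceil$. Taking $M=\lceil B_1^{1/c}\rceil$ gives $1/M\le(MB_1)^{c-1}$, and the rest is unchanged. ∎

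## Appendix B. Omitted Proof of Theorem 9

### B.1 Ordered slabs give a good ranking

**Proof of Lemma 6.** W.h.p., the empirical distribution function of the keys is uniformly within $1/(8K)$ of the true one. Each key has probability at most $1/(8K)$. So the true distribution function at the $j$-th cut point lies in $[\frac jK-\frac1{8K},\frac jK+\frac2{8K}]$, and every slab has mass in $[\frac1{2K},\frac2K]$. Together with Lemma 12, this proves the first claim.

Now suppose that every index is ordered, and put $\ell_j=\mu_{j+1}-\mu_j\ge0$. By Jensen's inequality and (3.2),

$$\mathbb E_{D_j}|t-\mu_j|\le\mathbb E_{D_j}|t-\mu_{j+1}|+\ell_j\le4\Gamma_1\ell_j.$$

In the same way, $\mathbb E_{D_{j+1}}|t-\mu_{j+1}|\le4\Gamma_1\ell_j$.

Let $i<j$, $x\sim D_i$ and $x'\sim D_j$. Since $t$ is integer-valued, $t(x)>t(x')$ implies

$$|t(x)-\mu_i|+|t(x')-\mu_j|\ge1+\mu_j-\mu_i.$$

By Markov's inequality,

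$$q_{ij}:=\Pr[t(x)>t(x')]\le4\Gamma_1\,\frac{\ell_i+\ell_{j-1}}{1+\mu_j-\mu_i}.$$

For fixed $j$, the inequality $(a-b)/a\le\ln(a/b)$ gives

$$\sum_{i<j}\frac{\ell_i}{1+\mu_j-\mu_i}\le\sum_{i<j}\ln\frac{1+\mu_j-\mu_i}{1+\mu_j-\mu_{i+1}}\le\ln(1+2W).$$

For fixed $i$, the sum of $\ell_{j-1}/(1+\mu_j-\mu_i)$ over $j>i$ telescopes to the same bound. Therefore $\sum_{i<j}q_{ij}\le8\Gamma_1K\ln(1+2W)$.

Finally, consider a pair counted by $\mathrm{rerr}_D(w)$. It has $t(x)>t(x')$, so faithfulness gives $w\cdot x<w\cdot x'$, and the slab of $x$ is not above that of $x'$. The probability that either point is removed as an outlier is at most $\epsilon/2$. The probability that both lie in the same slab is at most $2/K$. Hence

$$\mathrm{rerr}_D(w)\le\frac\epsilon2+\frac2K+\frac4{K^2}\sum_{i<j}q_{ij}\le\frac\epsilon2+\frac{34\,\Gamma_1\ln(1+2W)}K\le\epsilon.\qquad∎$$

### B.2 Performance guarantee of Test

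W.h.p., the estimates, outlier removals and calibration in Algorithm 2 all meet their guarantees. We condition on this. The discarded levels have total $Q$-mass at most $3\phi/128$, and Step 2 removes at most a further $\phi/32$. Thus

$$Q\big(w\cdot z>0,\ (x,x')\notin\textstyle\bigcup_bP_b\big)\le\phi/16. \tag{B.1}$$

Each $P_b$ has $Q$-mass at least $\phi/(256J)$, and $Q$ has density at most $16K^2$ with respect to $D\times D$. By (3.1),

$$Q(\gamma\text{-weak})\le\phi/16,\qquad Q_b(\gamma\text{-weak})\le\frac1{2\Gamma_2}. \tag{B.2}$$

**Proof of Lemma 7.** All expectations are under $Q$, so $\mathbb E\Delta=\mu_{j+1}-\mu_j$. If $\mathbb E|\Delta|=0$, then (3.2) is trivial. Assume otherwise.

*Step 1: normalization.* Write $\Delta=(t(x)-\mu_j)-(t(x')-\mu_j)$. By Jensen's inequality,

$$\mathbb E|t(x)-\mu_j|\le\mathbb E|\Delta|,\qquad \mathbb E|t(x')-\mu_j|\le\mathbb E|t(x')-\mu_{j+1}|+|\mathbb E\Delta|\le2\mathbb E|\Delta|.$$

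Apply Lemma 12 to these two affine functions. It gives $\Delta=a\cdot\xi$ for a vector $a$ with

$$\|a\|\le2\,\Gamma(\epsilon/4)\cdot3\,\mathbb E|\Delta|=\Gamma_1\mathbb E|\Delta|.$$

It also gives $\|\xi\|\le1$, and hence $\|\zeta\|\le1$. Put

$$u=\frac{\Delta}{\Gamma_1\mathbb E|\Delta|},\qquad U=u-u^2.$$

Then $u=\hat a\cdot\xi$ with $\|\hat a\|\le1$, so $|u|\le1$ and $|U|\le2$. Moreover,

$$\mathbb Eu^2\ge(\mathbb E|u|)^2=\phi. \tag{B.3}$$

*Step 2: the answers agree with $U$.* Since $1-u\ge0$, the function $U=u(1-u)$ either has the sign of $\Delta$ or is zero. It is zero on tied pairs, which by faithfulness include all pairs with $w\cdot z=0$. Hence $\mathbb E[Y\mid x,x']\,U\ge0$ everywhere. By (B.1) and (B.2),

$$\mathbb E[Y\mid x,x']\,U\ge\gamma|U|\quad\text{outside a set of $Q$-mass at most }\phi/8. \tag{B.4}$$

For each value $v$ of $p$, let

$$e_v=\big\|\mathbb E[(Y-v)\,\zeta\,\mathbf 1_{p=v}]\big\|,\qquad G_v=\mathbb E[YU\mathbf 1_{p=v}]\ge0.$$

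Calibration gives $\sum_ve_v\le\sigma^2$. The function $U$ is the inner product of $\zeta$ with $2(0,\hat a,-\hat a\otimes\hat a)$, a vector of norm at most $3$. Therefore

$$\big|G_v-v\,\mathbb E[U\mathbf 1_{p=v}]\big|\le3e_v. \tag{B.5}$$

*Step 3: cells with $v>\sigma$.* Here (B.5) and $G_v\ge0$ give $\mathbb E[U\mathbf 1_{p=v}]\ge-3e_v/\sigma$. Summing over these cells,

$$\mathbb E[U\mathbf 1_{p>\sigma}]\ge-3\sigma. \tag{B.6}$$

*Step 4: cells with $v\le\sigma$.* The first coordinate of $\zeta$ is $1/2$, so $|\mathbb E[(Y-p)\mathbf 1_N]|\le2\sigma^2$. The hypothesis $\mathbb E[Y\mathbf 1_N]\ge-\sigma$ then gives $\mathbb E[|p|\mathbf 1_N]\le\sigma+2\sigma^2$. Hence $\mathbb E[|p|\mathbf 1_{p\le\sigma}]\le2\sigma+2\sigma^2$. By (B.5),

$$\sum_{v\le\sigma}G_v\le2(2\sigma+2\sigma^2)+3\sigma^2\le11\sigma.$$

Combining this with (B.4) and $|U|\le2$,

$$\mathbb E[|U|\mathbf 1_{p\le\sigma}]\le11\sigma/\gamma+\phi/4. \tag{B.7}$$

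*Step 5: conclusion.* By (B.6), (B.7) and the choice of $\sigma$,

$$\mathbb Eu-\mathbb Eu^2=\mathbb EU\ge-14\sigma/\gamma-\phi/4=-\phi/2.$$

Now (B.3) gives $\mathbb Eu\ge\phi/2$. Equivalently, $\mathbb E\Delta\ge\mathbb E|\Delta|/(2\Gamma_1)$, which is (3.2). ∎

**Proof of Lemma 8.** The set $N$ is fixed before the samples of Step 4 are drawn, so the summands of $g_b$ are i.i.d.

*Validity.* Fix $b$ and let $e=\mathbb E_{Q_b}|\Delta|$. If $e=0$, then $w^*\cdot g_b=0$. Otherwise, Lemma 12 gives $|\Delta|\le\Gamma_2e$ under $Q_b$. By (B.2), weak pairs contribute at most $e/2$ to $\mathbb E_{Q_b}|\Delta|$. The weight $\omega$ depends only on the pair and lies in $[1,R+1]$. Since all margins are nonnegative,

$$\mathbb E_{Q_b}[\omega Z\Delta]\ge\gamma e/2,\qquad|\omega Z\Delta|\le(R+1)\Gamma_2e.$$

Hoeffding's inequality gives

$$\Pr[w^*\cdot g_b<0]\le\exp\Big(-\frac{n\gamma^2}{8(R+1)^2\Gamma_2^2}\Big)\le\exp(-s^2).$$

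Also $\|g_b\|_\infty\le n(R+1)2^{B+1}\le2^{O(s)}\le2^{s^2}$. Thus, w.h.p., any returned vector is a cut.

*Detection.* Suppose that $\mathbb E_Q[Y\mathbf 1_N]<-\sigma$. This expectation equals $\sum_bQ(P_b)\,\mathbb E_{Q_b}[Z\mathbf 1_N]$, so some level has $\mathbb E_{Q_b}[Z\mathbf 1_N]<-\sigma$. By Hoeffding's inequality, its sample average of $Z\mathbf 1_N$ is at most $-\sigma/2$, except with probability $\exp(-n\sigma^2/8)\le\exp(-s^2)$.

On level $b$ we have $1\le(w\cdot z)/2^b<2$. The definition of $\omega$ therefore gives

$$\big|\omega\,(w\cdot z)/2^b-R\,\mathbf 1_N\big|\le2.$$

It follows that $w\cdot g_b\le2^bn(2-R\sigma/2)<0$, so a vector is returned. ∎

### B.3 Completing the proofs

**Proof of Theorem 9.** Choose $C$ so that (3.1) holds. As long as all returned vectors have been cuts, the next proposal is faithful, and Lemmas 6–8 apply to it. W.h.p., the round then either produces another cut or passes every test. In the second case, Lemma 8 gives $\mathbb E_Q[Y\mathbf 1_N]\ge-\sigma$ in every test. Every index is then ordered by Lemma 7, and $\mathrm{rerr}_D(w)\le\epsilon$ by Lemma 6.

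By Lemma 14 there are at most $s^{O(1)}$ rounds. The total failure probability is at most $(s/\gamma)^{O(1)}2^{-s^2}\le2^{-s}\le\delta$.

Every event used in rejection sampling has probability at least $s^{-O(1)}$, so each conditional draw takes $s^{O(1)}$ trials w.h.p. Every subroutine uses $(s/\gamma)^{O(1)}$ draws and time. We stop the algorithm if it exceeds the resulting bound. ∎

**Proof of Corollary 10.** We have $\log_2(1/\gamma)\le O(1/\kappa)\,\gamma^{-\kappa/(2C)}$. Hence $s\le s_1\gamma^{-\kappa/(2C)}$, where $s_1=O(dB\log_2(1/\delta)/(\epsilon\kappa))$ does not depend on $\gamma$. Take $\gamma=(As_1^C)^{-2/\kappa}$. Then

$$\rho(\gamma)\,s^C\le A\,s_1^C\,\gamma^{\kappa/2}=1,$$

and Theorem 9 applies. ∎

## Appendix C. Omitted Proof of Theorem 11

*Phase 1.* With probability at least $1-2\delta/8$, some comparer is honest and the first such comparer yields an integer vector $w$ with $\mathrm{rerr}_D(w)\le\epsilon_1^2$. For an integer $\theta$, let

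$$a(\theta)=\Pr[h^*(x)=1,\ w\cdot x\le\theta],\qquad b(\theta)=\Pr[h^*(x)=-1,\ w\cdot x\ge\theta].$$

A point of the first kind and a point of the second kind form a misranked pair, so $a(\theta)b(\theta)\le\epsilon_1^2$. Take the least $\theta$ with $a(\theta)>\epsilon_1$. Then $\mathrm{sign}(w\cdot x-\theta)$ has error $a(\theta-1)+b(\theta)\le2\epsilon_1$. If there is no such $\theta$, the all-negative classifier has error at most $\epsilon_1$. In both cases, $\mathcal H_0$ contains a classifier of error at most $2\epsilon_1$.

*Phase 2.* By the Chernoff bound, at least $\alpha k_L/2$ labelers are honest with probability at least $1-\delta/8$. The class $\mathcal H_0$ is fixed before this phase and is a union of $k_C$ classes of one-dimensional thresholds. So, with probability at least $1-\delta/8$, all empirical disagreement rates between members of $\mathcal H_0$ and honest labelers are within $\epsilon_1$ of their means.

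For an honest labeler and any $h$,

$$\Pr[h(x)\ne y]-\Pr[h^*(x)\ne y]=\mathbb E\big[\lambda(x)\mathbf 1_{h(x)\ne h^*(x)}\big]\le\mathrm{err}_D(h).$$

The classifier $h$ chosen for that labeler therefore satisfies $\mathbb E[\lambda\mathbf 1_{h\ne h^*}]\le4\epsilon_1$. Splitting according to whether $\lambda<\gamma_0$ gives

$$\mathrm{err}_D(h)\le A\gamma_0^\kappa+4\epsilon_1/\gamma_0=\epsilon_0.$$

*Phase 3.* The sample $S$ is independent of the chosen classifiers. With probability at least $1-k_Ln_0\epsilon_0=1-\delta/8$, the classifiers of all honest labelers are correct on $S$. With probability at least $1-k_L(1-\epsilon)^{n_0}\ge1-\delta/8$, every chosen classifier with error above $\epsilon$ makes a mistake on $S$.

On these events, the true labeling of $S$ is kept and is never deleted. It is therefore the survivor, and the output has error at most $\epsilon$. The total failure probability is at most $6\delta/8$.

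At most $2/\alpha$ labelings are kept, and each verified label deletes at least one, so $m_V<2/\alpha$. Finally, $1/\epsilon_1\le(A/(\alpha\epsilon\delta))^{O(1/\kappa)}$. This gives the bound on $m_L$, and Corollary 10 gives the bounds on $m_C$ and the running time. The minimization in Phase 2 only requires sorting along $k_C$ directions. ∎

## Appendix D. Useful Lemmas

These are versions of known tools. We prove them in the forms used above.

**Lemma 12 (Outlier removal, after [BFKV96, DV04]).** *Let $\nu\in(0,1/2)$. Suppose we can sample a vector $x\in\mathbb Z^k$ with $k\le d+1$ and $\|x\|_\infty\le2^{B+1}$. In $(s/\nu)^{O(1)}$ time we can compute an efficiently recognizable set $E$ and a rational matrix $T$ such that, w.h.p.:*

1. *$\Pr[x\in E]\ge1-\nu$, and $\|Tx\|\le1$ for all $x\in E$.*
2. *For every $c\in\mathbb R^k$ there is a vector $a$ with $c\cdot x=a\cdot Tx$ on $E$ and $\|a\|\le\Gamma(\nu)\,\mathbb E[\,|c\cdot x|\mid x\in E\,]$.*

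*Here $\Gamma(\nu)\le(s/\nu)^{O(1)}$ is a known positive integer. In particular, $|c\cdot x|\le\Gamma(\nu)\,\mathbb E[\,|c\cdot x|\mid x\in E\,]$ on $E$.*

**Proof.** Draw $x_1,\dots,x_m$. Put $H=k\ln(mk4^{B+1})$ and $L=\lceil4kH/\nu\rceil$. Since $H$ is logarithmic in $m$, we can choose $m\le(s/\nu)^{O(1)}$ larger than a big constant times $L^2(k^2+s^2)$.

Let $\Sigma$ be the sum of $x_ix_i^\top$ over the surviving points, and let $\Sigma^+$ be its pseudoinverse. While some survivor has $x_i^\top\Sigma^+x_i>L/m$, delete it and update $\Sigma$.

The product of the nonzero eigenvalues of $\Sigma$ is a positive integer, because up to sign it is a coefficient of the characteristic polynomial. It is at most $\exp(H)$. A deletion either lowers the rank or multiplies this product by $1-x_i^\top\Sigma^+x_i\le\exp(-L/m)$. So there are at most $k(1+Hm/L)\le\nu m/2$ deletions.

Let $X$ have the final survivors as rows. Define

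$$T=X\Sigma^+,\qquad E=\{x\in\mathrm{range}(\Sigma):x^\top\Sigma^+x\le L/m\}.$$

All survivors lie in $E$. On $E$ we have $\|Tx\|^2=x^\top\Sigma^+x\le L/m\le1$, and $c\cdot x=a\cdot Tx$ with $a=Xc$.

If $a=0$, the norm bound is trivial. Otherwise, the values $(c\cdot x_i)^2$ of the survivors sum to $\|a\|^2$, and each is at most $(L/m)\|a\|^2$. Hence at least $m/(2L)$ of them are at least $\|a\|^2/(2m)$.

The sets $E$ and $E\cap\{(c\cdot x)^2\ge\|a\|^2/(2m)\}$ are each defined by at most three quadratic inequalities. Such sets form a class of VC dimension $O(k^2)$. By the VC uniform convergence theorem [AB99], w.h.p. all sets in this class have empirical mass within $O(\sqrt{(k^2+s^2)/m})\le1/(4L)$ of their true mass. Therefore $\Pr[x\in E]\ge1-\nu$, and

$$\mathbb E[\,|c\cdot x|\mid x\in E\,]\ge\frac{\|a\|}{4L\sqrt{2m}}.$$

Let $\Gamma(\nu)$ be the largest value of $\lceil4L\sqrt{2m}\rceil$ over $k\le d+1$. ∎

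**Lemma 13 (Calibration, after [HKRR18]).** *Suppose we can sample $(\zeta,Y)$, where $\zeta$ is a rational vector of bit length $s^{O(1)}$, $\|\zeta\|\le1$, and $|Y|\le1$. Let $(\gamma/s)^{O(1)}\le\tau<1$. In $(s/\tau)^{O(1)}$ time we can compute an efficiently evaluable function $p=p(\zeta)$ with finitely many values in $[-1,1]$ such that, w.h.p.,*

$$\sum_v\big\|\mathbb E[(Y-v)\,\zeta\,\mathbf 1_{p=v}]\big\|\le\tau.$$

**Proof.** The values of $p$ are multiples of $1/m$, where $m=\lceil16/\tau^2\rceil$. Start with $p=0$. In each round, estimate the vectors $r_v=\mathbb E[(Y-v)\zeta\mathbf 1_{p=v}]$ from fresh samples, with total error at most $\tau/8$.

The estimates either certify that $\sum_v\|r_v\|\le\tau$, in which case we stop, or yield rational vectors $b_v$ with $\|b_v\|\le1$ and $\sum_vb_v\cdot r_v\ge\tau/2$. In the second case, replace $p$ by $v+(\tau/2)\,b_v\cdot\zeta$ on each set $\{p=v\}$. This lowers $\mathbb E(Y-p)^2$ by at least $\tau^2/2-\tau^2/4=\tau^2/4$.

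Clipping to $[-1,1]$ does not raise the loss, and rounding to the grid raises it by at most $2/m\le\tau^2/8$. The initial loss is at most $1$, so there are at most $8/\tau^2$ updates. The final predictor is evaluated by replaying them. ∎

**Lemma 14 (Cutting planes with ties).** *Let $G=2^{s^2}$. There is an $s^{O(1)}$-time routine that proposes integer vectors $w$ of bit length $s^{O(1)}$, with the following properties as long as each reply is a cut. It receives at most $s^{O(1)}$ cuts. For every proposal $w$ and every integer $z$ with $\|z\|_\infty\le G$, if $w\cdot z=0$ then $w^*\cdot z=0$.*

**Proof.** We use the central-cut ellipsoid method [GLS88, Section 3.2]. It starts from the unit ball of $\mathbb R^k$. Given a nonzero $v$, it replaces an ellipsoid with center $c$ by one containing the half where $v\cdot y\ge v\cdot c$. Over $m$ steps, the volume shrinks by a factor $\exp(-\Omega(m/k))$ and all centers have bit length $\mathrm{poly}(m,k)$.

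Maintain a subspace $V$, spanned by earlier cuts, with $w^*\perp V$. Initially $V=\{0\}$. If $V=\mathbb R^d$, then $w^*=0$. We then propose $w=0$, and no cut can follow.

Otherwise, start a phase. Let the $k$ columns of an integer matrix $M$ form a basis of $V^\perp$. We can take $M$ of bit length $s^{O(1)}$, so $\|M^\top z\|_\infty\le G'$ whenever $\|z\|_\infty\le G$, for an integer $G'$ with $\log G'\le s^{O(1)}$. Run the ellipsoid method in $\mathbb R^k$. Given its center $c$, clear denominators to get a positive integer multiple $\bar c$. With $H=2G'+1$, propose

$$w=My,\qquad y=H^k\bar c+(1,H,\dots,H^{k-1}).$$

Let $v$ be a nonzero integer vector with $\|v\|_\infty\le G'$. Its inner product with $(1,H,\dots,H^{k-1})$ is nonzero and smaller than $H^k$ in absolute value. Thus $y\cdot v\ne0$, and $y\cdot v<0$ implies $c\cdot v\le0$.

The first fact shows that $w\cdot z=0$ forces $M^\top z=0$. Then $z\in V$, and so $w^*\cdot z=0$. The second shows that a cut $g$ gives a nonzero $v=M^\top g$ with $c\cdot v\le0$. We pass this $v$ to the ellipsoid method, which retains all points having positive inner product with $v$.

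Consider the strict system $(M^\top g)\cdot y'>0$ in the unknown $y'$, where $g$ ranges over the cuts of the phase. If it is feasible, then by Cramer's rule its solutions in the unit ball have volume at least $2^{-s^{O(1)}}$, regardless of the number of cuts. So after $s^{O(1)}$ cuts it is infeasible.

By Gordan's theorem, linear programming then finds coefficients $c_g\ge0$, not all zero, with $\sum_gc_gM^\top g=0$. This means $\sum_gc_gg\in V$, so $\sum_gc_g(w^*\cdot g)=0$. Every term is nonnegative, so any $g$ with $c_g>0$ is orthogonal to $w^*$. Such a $g$ lies outside $V$, because $M^\top g\ne0$. Add it to $V$ and start a new phase. There are at most $d$ phases. ∎
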